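\documentclass{jpsj3}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Binary compressed sensing with an arbitrary observation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abst{
The phase boundary of binary compressed sensing is usually computed separately for each ensemble of observation matrices.
We prove finite-size laws that hold for every real matrix, assuming that the signal elements are independent and identically distributed.
At non-zero rate $\rho\le 1/2$, box-constrained $L_1$-norm minimization fails with the same probability, up to a factor of two, as non-negative $L_1$-norm minimization with a random fraction $\rho/(1-\rho)$ of the zeros disclosed.
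If the columns carry random signs, it is equivalent in the same sense to ordinary basis pursuit at rate $2\rho$ on a random half of the columns.
At $\rho=1/2$, the distribution function of the stability constant is within a factor of two of that of the least singular value of a random half of the columns.
We obtain exact boundaries for sparse $0/1$ matrices at $\rho=1/2$ and for a strongly correlated ensemble at every $\rho$.
Assuming that random subset sum is hard, no polynomial-time algorithm improves on the $L_1$ boundary for all matrices, even when the observations determine the signal.
}

\begin{document}
\maketitle

\section{Introduction}
In compressed sensing, prior knowledge about a signal compensates for a shortage of linear observations \cite{Donoho}.
In digital communications, pooled testing and discrete tomography, that knowledge is that each element belongs to a small alphabet.
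The basic case is to find $\bm{x}^0\in\{0,1\}^N$ from $\bm{y}=A\bm{x}^0$, where $A\in\R^{M\times N}$.
Since a search over binary vectors is expensive, one solves the linear program
\begin{align}
 \min_{\bm{x}\in[0,1]^N}\|\bm{x}\|_1 \quad\text{subject to}\quad A\bm{x}=\bm{y}.
 \label{eq:L1}
\end{align}

For centered Gaussian matrices, Eq.~(\ref{eq:L1}) has a known phase boundary in the plane of the non-zero rate $\rho$ and the compression ratio $\alpha=M/N$ \cite{Stojnic,Keiper}.
The boundary persists for independent symmetric elements with enough moments \cite{OymakTropp}.
It moves when the elements have a non-zero mean \cite{Flinth}.
For $A_{ij}\sim\mathcal{N}(\gamma/N,1/N)$, the replica calculation of Doi and Ohzeki \cite{DoiOhzeki} gives
\begin{align}
 \alpha_c=\rho+(1-2\rho)H(\tau),\qquad H(\tau)=\int_\tau^\infty \frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt,
 \label{eq:DO}
\end{align}
where $\tau$ is fixed by saddle-point equations.
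The response to noise has also been analyzed for Gaussian matrices \cite{TXH,HuLu}.

Less is known about structured matrices.
For basis pursuit, a recent criterion identifies deterministic matrices that share the Gaussian boundary \cite{Chen}, but it requires a delocalized row space.
At $\rho=1/2$, Cover's count of orthants \cite{Cover} gives $\alpha_c=1/2$ when the columns are in general position \cite{DTcube,MR,Mao}.
Zaslavsky's formula \cite{Zaslavsky} extends the count to other matrices, and Anthony \cite{Anthony} recently located the transition for low-degree Walsh matrices with the help of Reed--Muller codes.
These counts carry no information on stability.

In this paper we ask what the binary constraint is worth when $A$ is arbitrary.
We show that each element equal to one is worth exactly one disclosed zero.
This reduces binary compressed sensing to non-negative compressed sensing, and to ordinary basis pursuit when the columns carry random signs (Theorem~\ref{thm:equiv}).
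It also gives an exact identity for the reconstruction error in noise (Theorem~\ref{thm:noise}).
At $\rho=1/2$ the optimization disappears altogether, and both recovery and stability are governed by the least singular value of a random submatrix (Theorem~\ref{thm:stable}).
Under a subset-sum assumption, no efficient decoder has a better boundary for all matrices (Theorem~\ref{thm:hard}).

Our starting point, Lemma~\ref{lem:exchange}, is a form of a classical fact.
It is closely related to Lawrence's theorem on the orthants met by a convex set \cite{Lawrence}, and we prove it by McDiarmid's method of replacing one coordinate at a time \cite{McDiarmid}.
For strictly convex quadratic programs, the correspondence between orthants and coordinate subspaces is familiar from linear complementarity \cite{SW}.
For points in general position, related identities connect $k$-sets with face numbers \cite{CS,AW}.
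Our contribution consists of the equivalences between decoders for arbitrary matrices, the extension to the non-convex problem that defines stability, and their consequences.

Section 2 fixes the notation, and Section 3 presents the finite-size laws.
Section 4 derives phase boundaries and states the hardness result.
Section 5 discusses what remains open.
Theorems~\ref{thm:noise}--\ref{thm:hard} are proved in the Appendix.

\section{Problem Settings}
The matrix $A\in\R^{M\times N}$ is arbitrary.
Our statements extend to a random matrix independent of the signal by averaging.
We write $A_S$ for the submatrix formed by the columns in $S$.
The random set $S_p$ contains each index independently with probability $p$.

The elements $x_i^0\in[0,1]$ are independent and identically distributed, with
\begin{align}
 \Prob(x_i^0=0)=p_0,\qquad \Prob(x_i^0=1)=p_1,\qquad 0<p_1\le p_0 .
 \label{eq:prior}
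\end{align}
Binary signals have $p_1=\rho$ and $p_0=1-\rho$.
We call the prior \textit{symmetric} if $p_0=p_1$, and then put $\kappa=1-p_0$.
Thus $\kappa=1/2$ for uniform bits, and $\kappa=1-1/q$ for a uniform $q$-ary alphabet containing $0$ and $1$.

For a fixed cost vector $\bm{c}$, we compare three programs:
\begin{align*}
 \text{(B)}\quad &\min\ \bm{c}\cdot\bm{x} &&\text{subject to } A\bm{x}=A\bm{x}^0,\ \ \bm{x}\in[0,1]^N,\\
 \text{(P)}\quad &\min\ \bm{c}\cdot\bm{x} &&\text{subject to } A\bm{x}=A\bm{x}^0,\ \ \bm{x}\ge0,\ \ x_i=0\ (i\in K),\\
 \text{(BP)}\quad &\min\ \|\bm{v}\|_1 &&\text{subject to } A_S\bm{v}=A_S\bm{u}_S .
\end{align*}
Program (B) with $\bm{c}=\bm{1}$ is Eq.~(\ref{eq:L1}).
Program (P) has no upper bound.
Instead, it is given a set $K$ containing each zero of $\bm{x}^0$ independently with probability $p_1/p_0$.
In (BP) we take $S=S_{1/2}$, and the elements of $\bm{u}$ are independently $+1,-1,0$ with probabilities $\rho,\rho,1-2\rho$.

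A program \textit{fails} if its signal is not its unique minimizer.
The failure probabilities are $\varepsilon_{\rm B}$, $\varepsilon_{\rm P}$ and $\varepsilon_{\rm BP}$.
The substitution $(\bm{x},\bm{c})\to(\bm{1}-\bm{x},-\bm{c})$ reduces (B) with $p_1>p_0$ to the case in Eq.~(\ref{eq:prior}).
An ensemble has \textit{boundary} $\alpha_c$ if, as $N\to\infty$ with $M/N\to\alpha$, the failure probability tends to $0$ for $\alpha>\alpha_c$ and to $1$ for $\alpha<\alpha_c$.

\section{Exchange Analysis}
The directions in which one can leave $\bm{x}^0$ without violating the coordinate constraints form a product cone.
We denote it by $C=\prod_iC_i$ for (B) and by $C'=\prod_iC_i'$ for (P).
With $\R_+=[0,\infty)$ and $\R_-=(-\infty,0]$, the independent factors have the following laws:
\begin{align}
\begin{array}{c|cccc}
 & \R_+ & \R_- & \R & \{0\}\\ \hline
 C_i & p_0 & p_1 & 1-p_0-p_1 & 0\\
 C_i' & p_0-p_1 & 0 & 1-p_0 & p_1
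\end{array}
\label{eq:table}
\end{align}

\begin{lemma}\label{lem:exchange}
Every set $Z\subset\R^N$ satisfies $\Prob(Z\cap C\ne\emptyset)\ge\Prob(Z\cap C'\ne\emptyset)$. Equality holds if $Z$ is convex.
\end{lemma}

\pf
Replace the factors $C_i$ by independent copies of $C_i'$ one at a time.
At step $i$, condition on the other factors, and let $Y$ be the part of $Z$ that satisfies their constraints.
Let $I(D)$ be the indicator that some $\bm{z}\in Y$ has $z_i\in D$.
By Eq.~(\ref{eq:table}), the replacement lowers the conditional probability by
\begin{align}
 p_1\bigl[I(\R_+)+I(\R_-)-I(\R)-I(\{0\})\bigr].
 \label{eq:bracket}
\end{align}
Here $I(\R)$ is the larger of $I(\R_+)$ and $I(\R_-)$, while $I(\{0\})$ is at most the smaller.
The bracket is therefore non-negative.
If $Y$ is convex and meets both half-spaces, it meets the hyperplane $z_i=0$.
Hence the bracket vanishes for convex $Z$.
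\epf

\begin{theorem}\label{thm:equiv}
Let $A$ be any real matrix.

(a) For the prior (\ref{eq:prior}) and any $\bm{c}$,
\begin{align}
 \varepsilon_{\rm P}\le\varepsilon_{\rm B}\le2\varepsilon_{\rm P}.
\end{align}
If the prior is symmetric, $\varepsilon_{\rm P}$ is the probability that the columns of $A_{S_\kappa}$ are linearly dependent.

(b) Let the signal be binary with $\rho\le1/2$, and let $\bm{c}=\bm{1}$.
If the columns of $A$ are multiplied by independent uniform signs in (B), then
\begin{align}
 \varepsilon_{\rm BP}\le\varepsilon_{\rm B}\le2\varepsilon_{\rm BP}.
\end{align}
In both parts, the probability that the signal is a minimizer, not necessarily the only one, is exactly the same for the two programs.
\end{theorem}

\pf
Let $W$ be any convex cone.
Split $W\setminus\{0\}$ into two sets according to the sign of the first non-zero coordinate.
Both sets are convex.
Apply the inequality in Lemma~\ref{lem:exchange} to their union, and the equality to each of them.
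This gives
\begin{align}
 \Prob(W\cap C'\ne\{0\})\le\Prob(W\cap C\ne\{0\})\le2\,\Prob(W\cap C'\ne\{0\}).
 \label{eq:cone}
\end{align}

(a) Take $W=\{\bm{z}\in\ker A:\bm{c}\cdot\bm{z}\le0\}$.
The two events in Eq.~(\ref{eq:cone}) are the failures of (P) and (B).
For a symmetric prior, $C'$ is the coordinate subspace $\R^{S_\kappa}$.
If it contains a non-zero kernel vector $\bm{z}$, then $\bm{z}$ or $-\bm{z}$ lies in $W$.
Failure of (P) is thus the same as linear dependence.

(b) Let $d_i$ be the column signs.
For a direction $\bm{h}$ at $\bm{x}^0$, put $z_i=d_ih_i$ and $\sigma_i=d_i(1-2x_i^0)$.
The direction is feasible when $A\bm{z}=0$ and $\sigma_iz_i\ge0$ for all $i$, and its cost is $\sum_i(1-2x_i^0)|z_i|$.
The signs $\sigma_i$ are uniform and independent of $\bm{x}^0$.

We can therefore generate $(\bm{\sigma},\bm{x}^0)$ by drawing $\bm{\sigma}$ and $\bm{u}$ independently and setting $x_i^0=1$ exactly when $u_i=-\sigma_i$.
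On the orthant $\bm{\sigma}$, the cost then equals
\begin{align*}
 f(\bm{z})=\sum_{i:u_i\ne0}u_iz_i+\sum_{i:u_i=0}|z_i| .
\end{align*}
This is the directional derivative of the $L_1$-norm at $\bm{u}$.
It is convex and does not involve $\bm{\sigma}$.
Condition on $\bm{u}$ and apply Eq.~(\ref{eq:cone}) with $p_0=p_1=1/2$ to $W=\{\bm{z}\in\ker A:f(\bm{z})\le0\}$.
The event $W\cap\R^{S_{1/2}}\ne\{0\}$ is the failure of (BP).

For the last assertion, apply Lemma~\ref{lem:exchange} to the convex sets obtained by making the cost inequality in $W$ strict.
\epf

The factor two cannot be reduced.
If $\ker A$ is spanned by a vector with no zero element and with zero sum, then $\rho=1/2$ and $\bm{c}=\bm{1}$ give $\varepsilon_{\rm B}=2^{1-N}$ and $\varepsilon_{\rm P}=2^{-N}$.

The exchange also preserves the reconstruction error.
For a binary signal, the error $\bm{z}=\bm{x}-\bm{x}^0$ ranges over $C\cap[-1,1]^N$, and the usual decoders minimize a function $\Phi(\bm{z})$ that does not involve $\bm{x}^0$.
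For noisy data $\bm{y}=A\bm{x}^0+\bm{\xi}$, the box-constrained LASSO has $\Phi(\bm{z})=\|\bm{\xi}-A\bm{z}\|_2^2+\lambda\sum_iz_i$.
For Eq.~(\ref{eq:L1}), $\Phi$ equals $\sum_iz_i$ on $\ker A$ and $+\infty$ elsewhere.

\begin{theorem}\label{thm:noise}
Let the signal be binary with $\rho\le1/2$.
Let $\Phi:\R^N\to\R\cup\{+\infty\}$ be a fixed lower semicontinuous convex function with $\Phi(0)<\infty$.
Let $E$ and $E'$ be its sets of minimizers on $C\cap[-1,1]^N$ and $C'\cap[-1,1]^N$.
Then every convex set $Z$ satisfies
\begin{align}
 \Prob(E\cap Z\ne\emptyset)=\Prob(E'\cap Z\ne\emptyset).
\end{align}
In particular, if both minimizers are always unique, they have the same distribution.
\end{theorem}

Finally, we consider worst-case noise. Define
\begin{align}
 \mu=\inf_{\bm{x}\in[0,1]^N\setminus\{\bm{x}^0\}}\frac{\|A(\bm{x}-\bm{x}^0)\|_2}{\|\bm{x}-\bm{x}^0\|_2},
 \qquad s(A_S)=\min_{\|\bm{v}\|_2=1}\|A_S\bm{v}\|_2,
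\end{align}
with $s(A_\emptyset)=\infty$.
We call $\mu$ the stability constant, because box-constrained least squares has error at most $2\|\bm{\xi}\|_2/\mu$ for every noise vector.
Its definition is a non-convex problem, so Lemma~\ref{lem:exchange} gives only one of the following inequalities.
We obtain the other by counting local minima.

\begin{theorem}\label{thm:stable}
For any real matrix $A$, any symmetric prior and any $t\ge0$,
\begin{align}
 \Prob\bigl(s(A_{S_\kappa})\le t\bigr)\le\Prob(\mu\le t)\le2\,\Prob\bigl(s(A_{S_\kappa})\le t\bigr).
\end{align}
\end{theorem}

\section{Phase Boundaries}
In this section $\bm{c}=\bm{1}$.
We first compare Theorem~\ref{thm:equiv} with known results.
For $\rho\le1/2$, program (P) has about $\rho N$ free variables and $(1-2\rho)N$ variables with a one-sided constraint.
These are the two coefficients in Eq.~(\ref{eq:DO}), so they are not special to Gaussian matrices.
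For $\gamma=0$, the theorem gives
\begin{align}
 \alpha_c(\rho)=(1-\rho)\,\alpha_+\!\left(\frac{\rho}{1-\rho}\right)=\frac12\,\alpha_\pm(2\rho),
\end{align}
where $\alpha_+$ and $\alpha_\pm$ are the Donoho--Tanner boundaries for non-negative and signed signals \cite{DTsimplex,Dcross}.
This agrees with Refs.~\citen{Stojnic,Keiper}.

Next we treat a biased ensemble whose columns are far from general position.
It describes pooled testing in which each item enters $\ell$ pools.
For $\ell\ge3$, define $\zeta>0$ and $c_\ell$ by
\begin{align*}
 \ell=\frac{\zeta(1-e^{-\zeta})}{1-e^{-\zeta}-\zeta e^{-\zeta}},\qquad
 c_\ell=\frac{\zeta}{\ell(1-e^{-\zeta})^{\ell-1}} .
\end{align*}

\begin{corollary}
Let the columns of $A$ be independent and uniform among the $0/1$ vectors with exactly $\ell\ge3$ ones.
For a symmetric prior, the boundary of Eq.~(\ref{eq:L1}) is $\alpha_c=\kappa/c_\ell$.
For uniform bits, $\alpha_c\approx0.545$, $0.512$ and $0.504$ for $\ell=3$, $4$ and $5$.
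\end{corollary}

\pf
Regard $k$ such columns as equations over $\mathbb{F}_2$ in $M$ variables, with uniform right-hand sides, and let $k/M\to r$.
We use two known facts \cite{DM,PS,Molloy}, both holding with probability tending to one.
For $r<c_\ell$, the system is solvable.
For $r>c_\ell$, its $2$-core contains more equations than variables.

A dependent system is solvable with probability at most $1/2$.
For $r<c_\ell$, the columns are therefore independent over $\mathbb{F}_2$, and hence over $\R$, with probability tending to one.
For $r>c_\ell$, the columns of the core are dependent over any field.
Since $|S_\kappa|/M\to\kappa/\alpha$ in probability, Theorem~\ref{thm:equiv}(a) gives the claim.
\epf

The next ensemble has strongly correlated columns, and its whole boundary has a closed form.

\begin{corollary}
Let the first row of $A$ consist of ones.
Let the other rows be independent random walks $A_{ji}=g_{j1}+\dots+g_{ji}$ with standard Gaussian steps.
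For binary signals with $0<\rho<1$, the boundary of Eq.~(\ref{eq:L1}) is
\begin{align}
 \alpha_c(\rho)=\frac{\rho(1-\rho)}{1-2\rho}\ln\frac{1-\rho}{\rho},\qquad \alpha_c(1/2)=\frac12 .
 \label{eq:walk}
\end{align}
\end{corollary}

\pf
We use a theorem of Kabluchko and Marynych \cite{KM}.
Consider a walk of $n$ points in $\R^d$ in general position, with exchangeable increments, and let $d/n\to\delta\in(0,1)$ and $k/n\to r\in(0,1)$.
The probability that a uniform $k$-subset spans a face of the convex hull tends to $1$ if $\delta>r\ln(1/r)/(1-r)$, and to $0$ under the reverse strict inequality.

Let $\rho<1/2$.
In (P), condition on the number $n$ of undisclosed indices and on the size $k$ of the support.
The undisclosed indices form a uniform $n$-subset, so the gaps between them are exchangeable.
Their columns, without the first row, therefore form such a walk with $d=M-1$, and the support is a uniform $k$-subset of it.
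Because of the first row, (P) succeeds exactly when this subset spans a face.

Substituting $\delta=\alpha/(1-\rho)$ and $r=\rho/(1-\rho)$ and using Theorem~\ref{thm:equiv}(a) gives Eq.~(\ref{eq:walk}).
The range $\alpha\ge1-\rho$ follows because additional rows cannot cause failure.
The objective is constant on the feasible set, so the problem is symmetric under $\rho\to1-\rho$.
At $\rho=1/2$, the claim follows from Theorem~\ref{thm:equiv}(a), since any $M$ columns are almost surely independent.
\epf

As $\rho\to0$, Eq.~(\ref{eq:walk}) behaves as $\rho\ln(1/\rho)$, which is half of the centered Gaussian value.

Theorem~\ref{thm:stable} turns results on least singular values into results on stability.

\begin{corollary}
Let the prior be symmetric, and let $M/N\to\alpha>\kappa$.
Suppose that the elements $\sqrt{N}A_{ij}$ are independent copies of a fixed variable with mean zero and variance one, or that the elements $A_{ij}\sim\mathcal{N}(\gamma/N,1/N)$ are independent with any $\gamma=\gamma(N)$.
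Then $\mu\to\sqrt{\alpha}-\sqrt{\kappa}$ in probability.
\end{corollary}

\pf
By Tikhomirov's theorem \cite{Tikhomirov}, an $M\times k$ matrix of independent copies of a centered variable with variance one has least singular value $(1-\sqrt{r}+o(1))\sqrt{M}$ when $k/M\to r\in(0,1)$.
In the first case, this gives $s(A_{S_\kappa})\to\sqrt\alpha-\sqrt\kappa$.

In the second case, let $k=|S_\kappa|$.
Projecting the columns orthogonally to $\bm{1}\in\R^M$ cannot increase $s$, and leaves a centered Gaussian $(M-1)\times k$ matrix.
Restricting the input to vectors orthogonal to $\bm{1}\in\R^k$ cannot decrease $s$, and leaves a centered Gaussian $M\times(k-1)$ matrix.
The limit of $s$ is therefore the same.
Theorem~\ref{thm:stable} transfers it to $\mu$.
\epf

The constant $\mu$ also controls a simple iterative decoder.
For noiseless data, one step of projected gradient descent with step size $\|A\|^{-2}$ multiplies $\|\bm{x}-\bm{x}^0\|_2^2$ by at most $1-\mu^2/\|A\|^2$.
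For uniform bits and any fixed $\gamma$, it follows that $O(\ln N)$ steps and rounding recover the signal with probability tending to one at every $\alpha>1/2$.

Theorem~\ref{thm:noise} gives exact error probabilities at finite size.
Take uniform bits, $\lambda=0$ and any $A$ of full column rank.
Then $E'$ is the least-squares solution on a random half of the columns, restricted to $[-1,1]^N$.
This restriction is inactive in the open cube $(-1/2,1/2)^N$.
Hence box-constrained least squares satisfies
\begin{align}
 \Prob\bigl(\|\hat{\bm{x}}-\bm{x}^0\|_\infty<1/2\bigr)
 =\Prob\bigl(\|A_{S_{1/2}}^{+}\bm{\xi}\|_\infty<1/2\bigr)
\end{align}
for any noise independent of the signal, where $A_S^+$ is the pseudoinverse.
After rounding, this decoder thus has the block error probability of zero forcing with a random half of the bits disclosed.

Lastly, we ask whether another efficient decoder, for example one with a non-convex penalty, can improve the boundary for all matrices.
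We use the following standard assumption \cite{IN}.
Given $n$ independent uniform integers in $[1,2^{4n}]$ and the sum of a uniformly random subset of them, every randomized polynomial-time algorithm finds a subset with that sum with probability $n^{-\omega(1)}$.

\begin{theorem}\label{thm:hard}
For all rational $0<\rho'<\rho\le1/2$, there is an efficiently samplable ensemble of non-negative integer matrices with $M<N$ that has the following properties as $N\to\infty$.
All probabilities include the draw of $A$.

(i) For binary signals of rate $\rho'$, $\varepsilon_{\rm B}\to0$.
Moreover, for $p=\sqrt{\rho'(1-\rho')}$, the columns of $A_{S_p}$ are independent with probability tending to one.

(ii) At rate $\rho$, the signal is the only binary solution of $A\bm{x}=\bm{y}$ with probability tending to one.

(iii) Under the subset-sum assumption, every randomized polynomial-time algorithm recovers the signal at rate $\rho$ with probability $N^{-\omega(1)}$.
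\end{theorem}

For uniform bits this gives a sharp computational threshold.
Suppose we know only that the observations typically determine the signal and that a random fraction $p$ of the columns is typically independent.
If $p\ge1/2$, linear programming succeeds by Theorem~\ref{thm:equiv}(a).
If $p<1/2$, no polynomial-time algorithm succeeds on all such ensembles under the assumption, by Theorem~\ref{thm:hard} with $\rho=1/2$.
The hard matrices are specially constructed, so the theorem does not exclude improvements for a particular ensemble such as the Gaussian one.

\section{Conclusion}
For independent and identically distributed signals and every observation matrix, we reduced box-constrained $L_1$-norm minimization to non-negative recovery with disclosed zeros.
With random column signs and $\rho\le1/2$, we reduced it to basis pursuit on half of the columns.
For symmetric priors, we expressed recovery and stability through one random submatrix, with a loss of at most a factor of two in probability.

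Two questions remain.
First, for $\rho\ne1/2$ our result is an equivalence, and it yields an explicit boundary only when the non-negative or signed problem has been solved.
The boundary for sparse $0/1$ matrices at these rates, and an analogue of Theorem~\ref{thm:stable}, are not obtained here.
Second, the matrices in Theorem~\ref{thm:hard} have small dependent sets of columns.
We do not know whether one polynomial-time algorithm can recover uniform bits at some $\alpha<1/2$ for all matrices in general position.

\section*{Appendix: Detailed proofs of Theorems \ref{thm:noise}--\ref{thm:hard}}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\noindent\textit{Proof of Theorem~\ref{thm:noise}.}
Replace the factors one at a time as in Lemma~\ref{lem:exchange}, and condition on all factors except the $i$-th.
Let $E_D$ be the set of minimizers of $\Phi$ on $[-1,1]^N$ under these constraints and $z_i\in D$.
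Each feasible set is compact and convex and contains $0$.
Hence $E_D$ is non-empty and convex, and the minimum is finite.
Let $I(D)$ be the indicator that $E_D$ meets $Z$.
It suffices to show that the bracket in Eq.~(\ref{eq:bracket}) vanishes.

Suppose that $E_\R$ meets the hyperplane $z_i=0$.
Then the four minimum values coincide, and $E_D=E_\R\cap\{z_i\in D\}$ for each $D$.
The argument of Lemma~\ref{lem:exchange} applies to the convex set $Y=E_\R\cap Z$.

Otherwise $E_\R$ lies on one side of the hyperplane, say in $z_i>0$, so that $E_{\R_+}=E_\R$.
Suppose that some $\bm{z}\in E_{\R_-}$ has $z_i<0$.
Its value is strictly larger than the value on $E_\R$.
The segment from $\bm{z}$ to a point of $E_\R$ then crosses the hyperplane at a point of strictly smaller value, contrary to $\bm{z}\in E_{\R_-}$.
Hence $E_{\R_-}=E_{\{0\}}$, and the bracket again vanishes.

If both minimizers are always unique, taking $Z$ to be a single point shows that their distributions agree.
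\epf

\noindent\textit{Proof of Theorem~\ref{thm:stable}.}
The constant $\mu$ is the minimum of $\|A\bm{z}\|_2$ over unit vectors in $C$, and $C'=\R^{S_\kappa}$.
The first inequality is Lemma~\ref{lem:exchange} for $Z=\{\bm{z}:\|\bm{z}\|_2=1,\ \|A\bm{z}\|_2\le t\}$.

For the second inequality, condition on $F=\{i:0<x_i^0<1\}$.
Then $C=C_{\bm\sigma}=\{\bm{z}:\sigma_iz_i\ge0\text{ for }i\notin F\}$ with uniform signs $\bm\sigma$.
For a symmetric $N\times N$ matrix $Q$, let $m_Q(\bm\sigma)$ and $\lambda_Q(S)$ be the minima of $\bm{z}^TQ\bm{z}$ over the unit vectors in $C_{\bm\sigma}$ and in $\R^S$, with $\lambda_Q(\emptyset)=\infty$.
We claim that, for every real $b$,
\begin{align}
 \#\{\bm\sigma:m_Q(\bm\sigma)\le b\}\le2\,\#\{S\supset F:\lambda_Q(S)\le b\}.
 \label{eq:count}
\end{align}

Call $Q$ generic if the following holds for every non-empty $S$.
The least eigenvalue of $Q_{SS}$ is simple, and its unit eigenvector $\bm{v}^S$, extended by zeros, satisfies $(Q\bm{v}^S)_j\ne0$ for all $j\notin S$.
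Almost every $Q$ is generic.
Indeed, a multiple eigenvalue requires a non-zero polynomial in the elements to vanish.
Given $Q_{SS}$, the number $(Q\bm{v}^S)_j$ is a non-zero linear function of the remaining elements.

Let $Q$ be generic, let $\bm{z}$ attain $m_Q(\bm\sigma)$, and put $S=F\cup\operatorname{supp}\bm{z}$.
Small perturbations of $\bm{z}$ within $\R^S$ remain in $C_{\bm\sigma}$.
Thus $\bm{z}$ is a local minimizer of the Rayleigh quotient on $\R^S$, and in particular an eigenvector of $Q_{SS}$.
Its eigenvalue is the least one, since otherwise a small rotation toward $\bm{v}^S$ would lower the quotient.
Hence $\bm{z}=\pm\bm{v}^S$ and $\lambda_Q(S)=m_Q(\bm\sigma)$.

The pair $(S,\pm)$ determines $\bm\sigma$.
For $j\in S\setminus F$, the sign $\sigma_j$ is that of $z_j$.
For $j\notin S$, the derivative of the quotient in the feasible direction $\sigma_j\bm{e}_j$ is $2\sigma_j(Q\bm{z})_j$.
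It is non-negative by minimality and non-zero by genericity, so $\sigma_j$ is the sign of $(Q\bm{z})_j$.
This proves Eq.~(\ref{eq:count}) for generic $Q$.

For arbitrary $Q$, choose a generic matrix within operator distance $\eta$.
Every minimum changes by at most $\eta$, so Eq.~(\ref{eq:count}) holds for $Q$ with $b+2\eta$ on the right.
There are finitely many sets $S$, so we may let $\eta\to0$.

Finally, take $Q=A^TA$ and $b=t^2$, divide by $2^{N-|F|}$, and average over $F$.
A uniform superset of $F$ contains each index independently with probability $(1-2p_0)+p_0=\kappa$.
It therefore has the law of $S_\kappa$.
\epf

\noindent\textit{Proof of Theorem~\ref{thm:hard}.}
Put $\theta=\rho(1-\rho)$ and $\theta'=\rho'(1-\rho')<\theta$. For large $n$, set
\begin{align*}
 w=\left\lceil\frac{2\ln n}{\ln(\theta/\theta')}\right\rceil,\qquad L=\lceil n\theta^{-w}\rceil,\qquad N=2wL .
\end{align*}
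Then $N$ is bounded by a polynomial in $n$, and
\begin{align}
 2n\le2L\theta^w\le2n+1,\qquad 2L(\theta')^w\le\frac{2n+1}{n^2}.
 \label{eq:sizes}
\end{align}
Divide the coordinates into $L$ blocks $(x_{j,1},\dots,x_{j,2w})$.
In each block, observe the $2w-1$ sums $x_{j,l}+x_{j,l+1}$.
Add one last observation $\sum_jb_jx_{j,1}$, where the $b_j$ are independent uniform integers in $[1,2^{4n}]$.
Thus $M=N-L+1$.

Call a block \textit{ambiguous} if its bits alternate.
At rate $\rho$, each of the two alternating patterns has probability $\theta^w$, and both make all sums in the block equal to one.
Any other block has a sum equal to $0$ or $2$.
Such a sum fixes two coordinates within $[0,1]$, and the remaining sums then fix the whole block.

(i) By Eq.~(\ref{eq:sizes}), there is no ambiguous block at rate $\rho'$ with probability tending to one.
The feasible set of (B) is then $\{\bm{x}^0\}$.
Moreover, the support of every non-zero kernel vector contains a whole block.
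The set $S_p$ contains a whole block with probability at most $Lp^{2w}=L(\theta')^w\to0$.

(ii) At rate $\rho$, Eq.~(\ref{eq:sizes}) and the Chernoff bound show that the number of ambiguous blocks lies in $[n,3n]$ with probability $1-e^{-\Omega(n)}$.
At most $2^{3n}$ binary vectors then match the sums within the blocks.
Each of them other than $\bm{x}^0$ differs from $\bm{x}^0$ in the first coordinate of some block, so it matches the last observation with probability at most $2^{-4n}$.
A union bound proves the claim.

(iii) Given a subset-sum instance, sample $A$ and a signal of rate $\rho$.
Stop if there are fewer than $n$ ambiguous blocks.
Otherwise, replace the integers $b_j$ of the first $n$ ambiguous blocks by those of the instance.
In the last observation, replace the total contribution of these blocks by the given sum.

The result is the observation of a signal whose first coordinates in these $n$ blocks indicate the unknown subset.
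The two alternating patterns are equally likely and give the same sums within a block.
The matrix and this signal therefore have exactly the original joint law, conditioned on there being at least $n$ ambiguous blocks.
A decoder with success probability $\epsilon$ thus finds the subset with probability at least $\epsilon-e^{-\Omega(n)}$.
The assumption gives $\epsilon=n^{-\omega(1)}=N^{-\omega(1)}$.
\epf

\end{document}
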